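\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kk}{\mathsf k}

\title{The central limit theorem fails for stationary mixing linearly extended negative quadrant dependent random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

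\begin{abstract}
Newman's central limit theorem (CLT) covers stationary linearly extended negative quadrant dependent (LENQD) random variables (rv's) with dominating constant $M=1$. We prove that it extends to no larger constant, even under ergodicity. For every $M>1$ we construct a bounded, strictly stationary, mixing LENQD sequence, with summable nonpositive covariances and linearly growing variance, that violates the CLT. The construction superposes Gibbs interactions on infinitely many scales while keeping all correlations nonpositive in every nonnegative external field. We also show that uncorrelated stationary LENQD sequences can approach normality arbitrarily slowly. On the positive side, for bounded mixing sequences the limiting distance to normality is $O((M-1)^{1/4})$, and it vanishes under strong mixing. As an application, the wavelet regression estimator with stationary mixing LENQD errors need not be asymptotically normal.
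\end{abstract}

\section{Introduction}
\subsection{Brief overview}
Newman (\cite{N80}, 1980; \cite{N84}, 1984) discovered that a correlation inequality can replace mixing coefficients in the central limit theorem (CLT). In particular, a strictly stationary sequence of square integrable, linearly negative quadrant dependent (LNQD) random variables (rv's) satisfies the CLT as soon as its long-run variance is positive. Rates were obtained by Birkel (\cite{Bir}, 1988) for associated rv's and by Wang and Zhang (\cite{WZ}, 2006) for LNQD rv's. Li et al.\ (\cite{Li}, 2023) allowed a constant factor $M\ge1$ in Newman's condition, which gives the linearly extended negative quadrant dependent (LENQD) rv's. For bounded sequences of this class, El Alem et al.\ (\cite{EA}, 2025) state a CLT with rate $O(n^{-1/9})$.

A mixture of two i.i.d.\ sequences shows that this statement is incorrect for $M>1$; see Section 3. However, such mixtures also defeat the CLT for stationary martingale differences, where ergodicity is the cure. The real question is therefore whether Newman's theorem holds for \emph{ergodic} LENQD sequences. There is reason to expect so: we shall see that for mixing sequences the constant $M$ disappears from the exponential moment inequality. Nevertheless, we prove that the answer is negative for every $M>1$.

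The closest earlier constructions are the stationary $N$-tuplewise independent counterexamples of Bradley and Pruss (\cite{BP}, 2009) and Weakley (\cite{We}, 2012). From them we take the plan of adding one non-Gaussian scale at a time. Their nested blocks are made stationary by randomization, which does not preserve the inequalities needed here, so we use translation invariant Gibbs measures instead. For associated sequences, Herrndorf (\cite{He}, 1984) gave a counterexample whose covariances are not summable.

\subsection{Concept of LENQD rv's}
Sequences are indexed by $\Z$. A \emph{field} is a finitely supported $a\in\R^{\Z}$, and $\ip aX=\sum_ia_iX_i$.

\begin{definition}
A sequence $X$ is LENQD with dominating constant $M\ge1$ if, for all fields $a,b\ge0$ with disjoint supports and all $x,y\in\R$, the sums $A=\ip aX$ and $B=\ip bX$ satisfy
\[
P(A>x,B>y)\le MP(A>x)P(B>y),\qquad P(A\le x,B\le y)\le MP(A\le x)P(B\le y).
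\]
\end{definition}

Taking $a,b\le0$ gives the same condition. The case $M=1$ is LNQD. A strictly stationary sequence is \emph{mixing} if $P(A\cap\tau^{-n}B)\to P(A)P(B)$ for all events $A,B$, where $\tau$ is the shift. This property implies ergodicity and is implied by Rosenblatt's strong mixing.

\subsection{Nonparametric regression model}
The application in \cite{EA} concerns observations $y_i=f(x_i)+X_i$, $1\le i\le n$, and the wavelet estimator $f_n$ of Antoniadis et al.\ (\cite{AGM}, 1994). We only need its simplest case. Take the Haar scaling function, the design $x_i=(i-1/2)/n$, and a resolution $2^k$ that divides $n$. For $x\in[0,1)$, the value $f_n(x)$ is then the average of those $y_i$ for which $x_i$ lies in the same dyadic interval of length $2^{-k}$ as $x$.

Section 2 states the results, and Section 3 gives the non-ergodic example. Section 4 collects the lemmas, and Section 5 contains the proofs of the theorems.

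The letters $c,C$ denote positive constants that may change at each occurrence. Given a sequence $Z$ with finite exponential moments and a field $h$, we write $E_h,\Var_h,\Cov_h$ for the law with density proportional to $e^{\ip hZ}$. Independent components of a sum stay independent under this tilt. We put $v_i=\cosh^{-2}h_i$, which is the tilted variance of a fair sign. A sequence $Z$ is symmetric if $-Z$ has the same law.

\section{Main results}
Let $S_n=X_1+\dots+X_n$, $V_n^2=\Var(S_n)$ and $\Delta_n=\sup_y|P(S_n/V_n\le y)-\Phi(y)|$, where $\Phi$ is the standard normal distribution function. In the stationary case, the conditions used in \cite{EA} are
\begin{enumerate}
\item[(C1)] $\sum_{j\ge n}|\Cov(X_0,X_j)|=O(n^{-\delta})$ for some $\delta\ge1$;
\item[(C2)] $V_n^2/n\to\sigma_0^2>0$.
\end{enumerate}
Our principal result is the following.

\begin{theorem}\label{T1}
For every $M>1$ there is a bounded, symmetric, strictly stationary and mixing sequence $X$ such that:
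\begin{enumerate}
\item[(i)] $X$ is LENQD with dominating constant $M$;
\item[(ii)] $\Cov(X_0,X_j)\le0$ for $j\ne0$, these covariances are summable, and (C2) holds;
\item[(iii)] along a subsequence, $S_n/V_n$ converges to a law that is not normal. In particular, $\limsup_n\Delta_n>0$.
\end{enumerate}
\end{theorem}

The second result shows that when the CLT does hold, no assumption on covariances yields a rate.

\begin{theorem}\label{T2}
For every $M>1$ and every sequence $r_n\to0$, there is a symmetric, strictly stationary, mixing LENQD sequence of uncorrelated sub-Gaussian rv's, with dominating constant $M$, such that $\Delta_n\to0$ but $\Delta_n\ge r_n$ for infinitely many $n$.
\end{theorem}

The third result describes what remains true.

\begin{theorem}\label{T3}
Let $X$ be a centered, strictly stationary, mixing LENQD sequence with dominating constant $M$ and $|X_i|\le1$. Then
\begin{equation}\label{lap}
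Ee^{\ip{a+b}X}\le Ee^{\ip aX}\,Ee^{\ip bX}\qquad\text{for all fields $a,b\ge0$ with disjoint supports,}
\end{equation}
and the covariances at nonzero lags are nonpositive and summable. Under (C2),
\[
\limsup_n\Delta_n\le C(M-1)^{1/4},
\]
where $C$ depends only on $\sigma_0$. If moreover $X$ is strongly mixing, at any rate, then $\Delta_n\to0$.
\end{theorem}

\begin{remark}(Discussion).
\begin{itemize}
\item By Theorem \ref{T3}, neither $M=1$ nor strong mixing is possible in Theorem \ref{T1}, and the non-normal limit must approach the normal law as $M\downarrow1$.
\item Any bounded mixing counterexample has to satisfy \eqref{lap} exactly, with no constant to absorb errors. This is the main difficulty. Our sequence has the stronger property
\begin{equation}\label{neg}
\Cov_h(X_i,X_j)\le0\qquad\text{for all $i\ne j$ and all fields $h\ge0$.}
\end{equation}
Thus negative correlation in all external fields of one sign does not imply the CLT either.
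\item We do not claim (C1) in Theorem \ref{T1}. The sequence of Theorem \ref{T2} satisfies (C1) and (C2), but it is unbounded.
\end{itemize}
\end{remark}

\begin{corollary}\label{Cor}
Take the sequence of Theorem \ref{T1} as the errors in the regression model. There are sample sizes $n\to\infty$ and resolutions $2^k\asymp n^{1/3}$ along which, for every $x\in[0,1)$, the variable $(f_n(x)-Ef_n(x))/\sqrt{\Var f_n(x)}$ has a non-normal limit.
\end{corollary}

\section{An elementary example}
Fix $M>1$. Let $X_i=\beta\xi_i$, where the $\xi_i$ are i.i.d.\ fair signs and $\beta$ is an independent Bernoulli variable with mean $p=1/M$. This sequence is bounded and uncorrelated, so (C1) and (C2) hold.

Let $H,H'$ be half-spaces that depend on disjoint sets of coordinates, and put $u=P(\xi\in H)$ and $u'=P(\xi\in H')$. If one of them omits the origin, then
\[
P(X\in H\cap H')=puu'\le MP(X\in H)P(X\in H').
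\]
If both contain the origin, then $u,u'\ge1/2$. The covariance of the two events is then
\[
p(1-p)(1-u)(1-u')\le(M-1)uu'\le(M-1)P(X\in H)P(X\in H').
\]
Hence $X$ is LENQD with constant $M$. But $P(S_n=0)\ge1-p$, so $\Delta_n\ge(1-p)/2$ for all $n$, contrary to \cite[Theorem 2.1]{EA}. The characteristic function inequality quoted in \cite[Section 4]{EA} fails for this sequence, since it would give $Ee^{it(X_1+X_2)}=(Ee^{itX_1})^2$.

\section{Some useful lemmas}
\begin{lemma}\label{Lmix}
A sequence with finite exponential moments that satisfies \eqref{neg} also satisfies \eqref{lap}. If it is strictly stationary, it is mixing.
\end{lemma}

\begin{proof}
The mixed derivative of $(s,t)\mapsto\log Ee^{\ip{sa+tb}X}$ is nonpositive on $[0,1]^2$, which gives \eqref{lap}.

A nonnegative definite sequence with finitely many positive terms is absolutely summable, because its Ces\`aro sums are nonnegative. By \eqref{lap}, this applies to $\Cov(f,f\circ\tau^n)$ with $f=e^{\ip aX}$, $a\ge0$. Hence $f\circ\tau^n\to Ef$ weakly in $L^2$. By uniqueness of Laplace transforms, these functions $f$ span a dense subspace.
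\end{proof}

The next lemma turns \eqref{neg} into quadrant inequalities.

\begin{lemma}\label{Lcrit}
Let the $\xi_i$ be i.i.d., each a sum of two independent copies of a symmetric rv with a log-concave density. Let $Z$ be a symmetric sequence, independent of $\xi$, that satisfies \eqref{neg}. Assume that all exponential moments are finite and that, for some $\lambda<1/14$,
\[
\Var_h(Z_i)\le\lambda^2\Var_h(\xi_i)\qquad\text{for all $i$ and all $h\ge0$.}
\]
Then $X=\xi+Z$ is LENQD with constant $(1-14\lambda)^{-2}$.
\end{lemma}

\begin{proof}
For a nonzero field $a\ge0$ put
\[
A=\ip aZ,\qquad F(u)=P(\ip a\xi>u),\qquad q_s(u)=F(u)e^{su},\qquad Q_s=\sup_uq_s(u),
\]
and let $B_a(x)=\inf_{s\ge0}Q_se^{-sx}Ee^{sA}$. Note that $B_a\le1$ and that $F(x-A)\le Q_se^{-sx}e^{sA}$. Conditioning on $Z$ and using \eqref{lap} for $Z$, we get
\[
P(\ip aX>x,\ \ip bX>y)\le B_a(x)B_b(y)
\]
when $a,b$ have disjoint supports. By symmetry and continuity, it remains to prove that
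\begin{equation}\label{low}
P(\ip aX>x)\ge(1-14\lambda)B_a(x).
\end{equation}

Fix $s>0$, and put $\alpha^2=\Var_{sa}\ip a\xi$ and $\beta^2=\alpha^2+s^{-2}$. The function $q_s$ is proportional to the density of the tilted variable $\ip a\xi$ minus an independent exponential variable of rate $s$. This density has variance $\beta^2$. It is the convolution of two log-concave densities, with variances $\alpha^2/2$ and at least $\beta^2/2$.

A log-concave density with standard deviation $d$ has its supremum in $[1/(\sqrt{12}\,d),1/d]$ (Bobkov and Chistyakov (\cite{BC}, 2015)), and its total variation is twice that supremum. So the convolution is $4/(\alpha\beta)$-Lipschitz, and $q_s/Q_s$ is $14/\alpha$-Lipschitz.

By hypothesis, $\Var_{sa}A\le\lambda^2\alpha^2$. Hence, if $u$ maximizes $q_s$ and $x=u+E_{sa}A$, then
\begin{align*}
P(\ip aX>x)&=e^{-sx}Ee^{sA}\;E_{sa}q_s(x-A)\\
&\ge(1-14\lambda)Q_se^{-sx}Ee^{sA}=(1-14\lambda)F(u)e^{-sE_{sa}A}Ee^{sA}.
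\end{align*}
This proves \eqref{low} for such $x$. These points are the subgradients of the convex function $\log(Q_sEe^{sA})$ on $(0,\infty)$, so they fill an interval.

As $s\to0$ we have $F(u)\to1$. So to the left of this interval the probability in \eqref{low} is at least $1-14\lambda$. As $s\to\infty$ we have $F(u)\to0$, while $e^{-sE_{sa}A}Ee^{sA}\le1$. So $B_a$ vanishes to the right of the interval.
\end{proof}

The following fact is the one-dimensional case of inequalities of Berger et al.\ (\cite{BKMP}, 2005) and Ding et al.\ (\cite{DSS}, 2023). For fields of one sign, the covariance bound goes back to Griffiths et al.\ (\cite{GHS}, 1970).

\begin{lemma}\label{Lchain}
Let $\sigma$ be the stationary symmetric $\pm1$ Markov chain with $E\sigma_i\sigma_j=r^{|i-j|}$, where $0<r<1$. For every field $h$, of arbitrary signs,
\[
0\le\Cov_h(\sigma_i,\sigma_j)\le r^{|i-j|}.
\]
The tilted laws given $\sigma_j=1$ and given $\sigma_j=-1$ can be coupled so that they differ at each site $k$ with probability at most $r^{|k-j|}$. This remains true after conditioning on other spins.
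\end{lemma}

\begin{proof}
Write $r=\tanh J$. The tilted law is a Markov chain. At each step, the two probabilities of moving to $1$ differ by $\frac12(\tanh(g+J)-\tanh(g-J))$ for some $g$, and this number lies in $[0,r]$.
\end{proof}

The next lemma is the standard consequence of the contraction theorem of Birkhoff (\cite{Bi}, 1957), applied to transfer operators. See Georgii (\cite{Ge}, 2011) for background on Gibbs measures.

\begin{lemma}\label{L1d}
Let $\lambda_n$, $n\in\Z$, be probability measures on standard Borel spaces, and let $|H_n(\omega_n,\omega_{n+1},\omega_{n+2})|\le B$. There is a unique Gibbs measure with energy $\sum_nH_n$ relative to $\bigotimes_n\lambda_n$. Suppose that two such systems have the same $\lambda_n$ and $H_n$ within distance $r$ of an interval. Then the ratio of their marginals on that interval lies between $\exp(\pm Ce^{-cr})$, where $c,C$ depend only on $B$.
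\end{lemma}

Point masses $\lambda_n$ are allowed, so the lemma covers conditional measures. In particular, $|\Cov(f,g)|\le Ce^{-cr}E|f|E|g|$ when $f$ and $g$ depend on two intervals at distance $r$.

\begin{lemma}\label{Lslack}
There is an absolute constant $w_*\in(0,1/2]$ with the following property. If $w\ge0$ is an even function on $\Z$ with $\sum w\le w_*$, then some stationary symmetric $\pm1$ sequence $N$ satisfies, for all fields $h$,
\[
\Cov_h(N_i,N_j)\le-v_iv_jw(i-j)\quad(i\ne j),\qquad\Var_h(N_i)\le2v_i.
\]
\end{lemma}

\begin{proof}
Put $J=2w_*\sum_{n\ge1}n^{-2}(w/w_*)^{*n}$. Then $J\ge2w$, $\sum J\le4w_*$ and $J*J\le Cw_*J$. Let $N$ follow the Gibbs measure with energy $\sum_{i<j}J(i-j)N_iN_j$. For small $w_*$, Dobrushin's uniqueness condition holds in every external field. The covariance estimate of F\"ollmer (\cite{Fo}, 1982; see also \cite[Chapter 8]{Ge}) then gives
\[
|\Cov(N_k,N_l)|\le\sum_{n\ge0}J^{*n}(k-l)
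\]
in every field, also after some sites are deleted.

Let $p_{st}=P_h(N_i=s,N_j=t)$, and put $A=\sum_{k\ne i,j}J(i-k)N_k$ and $B=\sum_{k\ne i,j}J(j-k)N_k$. Then $p_{st}$ is proportional to $e^{sh_i+th_j-stJ(i-j)}E'e^{-sA-tB}$, where $E'$ refers to the system with $i,j$ deleted. Under every tilt of that system,
\[
|\Cov(A,B)|\le\sum_{n\ge2}J^{*n}(i-j)\le J(i-j)/4.
\]
Integrating the mixed derivative of $\log E'e^{-sA-tB}$ over $[-1,1]^2$, we obtain $p_{++}p_{--}\le e^{-3J(i-j)}p_{+-}p_{-+}$.

Each $p_{st}$ is within a factor $e^{Cw_*}$ of its value for independent signs. For small $w_*$ this gives the variance bound, and also $4p_{+-}p_{-+}\ge v_iv_j/5$. Therefore
\[
\Cov_h(N_i,N_j)=4(p_{++}p_{--}-p_{+-}p_{-+})\le-\tfrac12v_iv_jJ(i-j).\qedhere
\]
\end{proof}

The last lemma is a block version of Dobrushin's comparison method, in the manner of Rebeschini and van Handel (\cite{RvH}, 2014). We give a proof, since we need constants that do not depend on the scale.

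Fix an integer $m\ge1$, and let $\sigma$ be the chain of Lemma \ref{Lchain} with $r=e^{-3/m}$. Put
\begin{equation}\label{chain}
s=\sigma/\sqrt m,\qquad\Gamma(i,j)=\Cov(s_i,s_j)=m^{-1}e^{-3|i-j|/m}.
\end{equation}
The operator norm of $\Gamma$ is at most $2$. On a finite interval $D$, let $x$ be a standard Gaussian vector independent of $s$. For a smooth function $H$ on $\R^D\times[-m^{-1/2},m^{-1/2}]^D$, let $\pi_H$ be the law of $(x,s)$ reweighted by $e^{-H}$.

In the lemma, $j$ and $k$ range over all $2|D|$ coordinates, and $|j-k|$ is the distance between their sites. We write $\Lip_jf$ for the Lipschitz constant of $f$ in coordinate $j$. We call $H$ \emph{$\beta$-weak} if
\[
|\partial_j\partial_kH|\le\beta m^{-1}e^{-|j-k|/m}\qquad\text{for all }j,k.
\]
Given $b>0$, we call $f$ \emph{localized} at a set $I$ of one or two sites if $\Lip_jf\le m^{-1/2}e^{-b\dist(j,I)/m}$ for all $j$.

\begin{lemma}\label{Ldob}
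There are absolute constants $\beta_0,b\in(0,1/2]$ and $C$ such that the following hold whenever $H,H'$ are $\beta_0$-weak and $f,g$ are localized at $I,I'$.
\begin{enumerate}
\item[(i)] Under $\pi_H$, we have $|\Cov(f,g)|\le Ce^{-b\dist(I,I')/2m}$. If $f$ is affine, then $Ee^{t(f-Ef)}\le e^{Ct^2}$ for all $t$.
\item[(ii)] If $\pi_H(\sup_s|\partial_j(H-H')|)\le\delta m^{-1/2}$ for all $j$, then $|\pi_Hf-\pi_{H'}f|\le C\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use two standard facts. First, let $p_1\propto e^{-V_1}$ and $p_2\propto e^{-V_2}$ be densities on $\R$ with $V_1'',V_2''\ge1/2$. Their Poincar\'e constants are at most $2$, and their Wasserstein distance satisfies
\[
W_1(p_1,p_2)\le2\int|V_1'-V_2'|\,p_1.
\]
(Drive the two stationary Langevin diffusions by one Brownian motion.) Second, reweighting a probability measure by $e^g$ changes the mean of $f$ by at most $\osc(g)\osc(f)/4$.

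Let $A\ge2$ be an integer, and put $b=1/A$ and $\ell=Am$. Consider the following dynamics, which is reversible for $\pi_H$. Each $x_k$ is resampled from its conditional law at rate $1$. For each interval of $\ell$ sites, the spins in its intersection with $D$ are resampled at rate $1/\ell$. Every coordinate is thus resampled at total rate $1$.

Let $E_B$ denote the conditional expectation that resamples a set $B$. For $j\in B$ we have $\Lip_jE_Bf=0$. For $j\notin B$ we have
\[
\Lip_jE_Bf\le\Lip_jf+\sum_{k\in B}C^B_{jk}\Lip_kf,
\]
with the following coefficients. If $B=\{x_k\}$, the first fact gives $C^B_{jk}=2\beta_0m^{-1}e^{-|j-k|/m}$. If $B$ is a block of spins, then
\[
C^B_{jk}=\beta_0m^{-2}\sum_{l\in B}e^{-|j-l|/m}+\mathbb I(j\text{ is a spin adjacent to }B)\,\big(e^{-3|j-k|/m}+C\beta_0A\big).
\]
The first term accounts for the change in $H$. It comes from the second fact and the bound $\osc_Bf\le2m^{-1/2}\sum_{k\in B}\Lip_kf$. The second term accounts for the change in the boundary condition of the chain. Indeed, as a function of $s_B$, the energy $H$ is within $C\beta_0A$ of an affine function. So the conditional law is within $C\beta_0A$ in total variation of a chain in a field, to which Lemma \ref{Lchain} applies.

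Let $\mathcal C$ be the sum of the matrices $C^B$, weighted by their rates. A spin is adjacent to at most two blocks, so
\[
\sum_k\mathcal C_{jk}e^{b|j-k|/m}\le C(\beta_0A+1/A).
\]
We choose $A$ large and then $\beta_0$ small, so that the right side is at most $1/2$.

Let $\mathcal L$ be the generator and $P_t=e^{t\mathcal L}$. Expanding in the number of jumps gives $\Lip P_tf\le e^{t(\mathcal C-1)}\Lip f$ coordinatewise. Hence $e^{t/2}P_tf$ is localized at $I$. The Dirichlet form satisfies
\[
|\mathcal E(f,g)|\le2\sum_j\Lip_jf\Lip_jg+m^{-1}\sum_{|j-k|<\ell}\Lip_jf\Lip_kg.
\]
The identity $\Cov(f,g)=\int_0^\infty\mathcal E(P_tf,g)\,dt$ now gives the covariance bound. If $f$ is affine, then $H-tf$ is also $\beta_0$-weak. So the second derivative of $\log Ee^{tf}$ is bounded, which completes (i).

For (ii), let primes refer to $H'$. Then
\[
\pi_Hf-\pi_{H'}f=\int_0^\infty\pi_H\big((\mathcal L-\mathcal L')P_t'f\big)\,dt.
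\]
By the two facts, the integrand is at most $C\delta m^{-1/2}\sum_j\Lip_jP_t'f\le C\delta e^{-t/2}$ in absolute value.
\end{proof}

\section{Proofs}
\subsection{Proof of Theorem \ref{T1}}
The basic object is a Markov chain plus a Gaussian sequence that cancels its correlations. This sum is not Gaussian at scale $m$, and it satisfies \eqref{neg} by Lemma \ref{Lchain}. Adding independent copies at infinitely many scales would require infinite variance. We therefore write its law as a reweighting of white noise, and we apply that reweighting repeatedly to a single sequence.

\subsubsection*{A bounded interaction at scale $m$}
Let $\sigma,s,\Gamma$ be as in \eqref{chain}. Put
\[
T(i,j)=m^{-1}(1-|i-j|/m)^+,\qquad U=\sqrt m\,Tx,\qquad W=TU.
\]
The rows of $T$ sum to $1$. Let $\kappa>0$ be a small absolute constant. For a finitely supported profile $\rho\in[0,1]^{\Z}$, put $G=\kappa T^2\operatorname{diag}(\rho)$ and
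\[
H_\rho(x,s)=\tfrac12\ip{x-Gs}{(I-G\Gamma G^{\top})^{-1}(x-Gs)}-\tfrac12|x|^2.
\]
Suppose that $H'$ is $H_\rho$ plus an affine function of $(x,s)$. Under $\pi_{H'}$, the vector $x-Gs$ is Gaussian with covariance $I-G\Gamma G^\top$. It is independent of $s$, which is the chain in some field. By Lemma \ref{Lchain},
\begin{equation}\label{exact}
\Cov(x)-I=G(\Cov(s)-\Gamma)G^\top\le0\quad\text{entrywise},
\end{equation}
with equality when $H'=H_\rho$.

Expanding the inverse in its Neumann series gives
\[
H_\rho=\sum_\gamma\omega_\gamma\,\rho^\gamma Q_\gamma,\qquad\rho^\gamma=\prod_{l=0}^p\rho_{z_l}.
\]
Here $\gamma$ consists of a path $z_0,\dots,z_p$ in $\Z$ and one of at most two types. The monomial $Q_\gamma$ is the product of a factor $W_{z_0}$ or $\sigma_{z_0}$ and a factor $W_{z_p}$ or $\sigma_{z_p}$. The terms with $p=0$ are $-\kappa m^{-1}\rho_zW_z\sigma_z$. The weights are translation invariant, and
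\[
|\omega_\gamma|\le m^{-1}\kappa^{p+1}\prod_{l=1}^pA_l(z_{l-1},z_l),\qquad A_l\in\{\Gamma,T^4\}.
\]
Put $|\gamma|=p+m^{-1}\sum_l|z_l-z_{l-1}|$. The kernels $e^{2|i-j|/m}A_l(i,j)$ have entries at most $C/m$ and row sums at most $C$. So for small $\kappa$,
\begin{equation}\label{weights}
\sum_{\gamma:\ p\ge1,\ z_0=z,\ z_p=z'}|\omega_\gamma|e^{|\gamma|}\le C\kappa m^{-2}e^{-|z-z'|/m}.
\end{equation}

We now truncate the range, and we switch the interaction off slowly where $U$ is large. Fix a smooth $\vartheta:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For an integer $R\ge1$, a number $\varepsilon\in(0,1)$ and an interval $\Lambda$, define
\[
\|U\|_z^2=\frac1m\sum_{|t-z|\le(R+1)m}U_t^2,\qquad\rho_z(x)=\vartheta\big(\varepsilon\log(1+\|U\|_z^2)\big),
\]
\[
\Psi_\Lambda=\sum_{\gamma\subset\Lambda,\ |\gamma|\le R}\omega_\gamma\,\rho(x)^\gamma Q_\gamma.
\]
A term of this sum involves $U_t$ only for $|t-z_0|\le(2R+1)m$. Derivatives in $U$ are measured in the norm $\|\cdot\|_\gamma=(m^{-1}\sum_tU_t^2)^{1/2}$ of this window.

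Let $n_z^2=1+\|U\|_z^2$. For every $z$ on $\gamma$, both factors of $Q_\gamma$ are bounded by $n_z$. Moreover $\|D\rho_z\|\le C\varepsilon/n_z$ and $\|D^2\rho_z\|\le C\varepsilon/n_z^2$. Differentiating in $(U,\sigma_{z_0},\sigma_{z_p})$, with spins in $[-1,1]$, we obtain
\begin{equation}\label{slow}
\|D\rho^\gamma\|\le C_R\varepsilon,\qquad\|D^2(\rho^\gamma Q_\gamma)-\rho^\gamma D^2Q_\gamma\|\le C_R\varepsilon.
\end{equation}
To pass to derivatives in $(x,s)$ we use $\partial\sigma_j/\partial s_j=\sqrt m$ and
\begin{equation}\label{coarse}
\Big\|\frac{\partial U}{\partial x_i}\Big\|_\gamma\le m^{-1/2},\qquad
\Big\|\frac{\partial U}{\partial x_i}-\frac{\partial U}{\partial x_l}\Big\|_\gamma\le\frac{2|i-l|}{m^{3/2}},\qquad
0\le\frac{\partial W_z}{\partial x_i}\le\frac{\mathbb I(|z-i|<2m)}{\sqrt m}.
\end{equation}

Finally, put $\zeta_m=\kappa m^{-1}\sum_{i=1}^m(T^2\sigma)_i$. For the untilted chain,
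\begin{equation}\label{zeta}
|\zeta_m|\le\kappa,\qquad\Var\zeta_m\ge\kappa^2e^{-15}.
\end{equation}
Let $\varphi_m$ be the characteristic function of $\zeta_m$ plus an independent $N(0,1-\Var\zeta_m)$ variable.

\begin{proposition}\label{Pgauss}
The constant $\kappa$ can be chosen so that, for every $\eta_0>0$, there are $R$ and $\varepsilon$ with the following property. Let $m$, a finite interval $\Lambda$ and a vector $\theta$ be arbitrary, and put $H=\Psi_\Lambda-\ip\theta x$. Under $\pi_H$, define
\begin{equation}\label{kernel}
\kk(i,j)=-E\,\partial_{x_i}\partial_{x_j}\Psi_\Lambda+\Cov(\partial_{x_i}\Psi_\Lambda,\partial_{x_j}\Psi_\Lambda).
\end{equation}
Then:
\begin{enumerate}
\item[(a)] $|\kk(i,j)|\le\bar\kk(i-j)$, where $\bar\kk(d)=C\kappa m^{-1}e^{-b|d|/2m}$, $C$ is absolute and $\sum_d\bar\kk(d)\le1/12$;
\item[(b)] $\kk(i,j)\le\eta_0/m$, and $|\kk(i,j)|\le\eta_0/m$ if $\theta=0$;
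\item[(c)] if $\theta=0$ and $\Lambda\supset[-2m,3m]$, then $|E\cos(tm^{-1/2}\sum_{i=1}^mx_i)-\varphi_m(t)|\le\eta_0|t|$.
\end{enumerate}
\end{proposition}

\begin{proof}
We work on a finite interval $D$ that contains all the sites involved. By \eqref{weights} and \eqref{coarse}, every $H_\rho$ is $C\kappa$-weak. The same bound holds for the part of the Hessian of $\Psi_\Lambda$ in which the profile is not differentiated. By \eqref{slow}, the remaining part has entries at most $C_R\varepsilon/m$, and its range is at most $CRm$. So $H$ is $C\kappa$-weak once $\varepsilon$ is small in terms of $R$.

For small $\kappa$, Lemma \ref{Ldob} therefore applies. Since $\sqrt m\,\partial_{x_i}\Psi_\Lambda/(C\kappa)$ is localized at $\{i\}$, part (i) of the lemma gives (a). It also shows that the variables $U_t-EU_t$ are uniformly sub-Gaussian.

Put $\bar x=Ex$, $\bar U=EU$ and $\bar\rho=\rho(\bar x)\mathbb I_\Lambda$. Let $H'$ be $H_{\bar\rho}$ plus the linear function for which $\nabla(H-H')(\bar x,0)=0$. Up to a linear function,
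\[
H-H'=\sum_{\gamma\subset\Lambda,\ |\gamma|\le R}\omega_\gamma(\rho(x)^\gamma-\bar\rho^\gamma)Q_\gamma-\sum_{|\gamma|>R}\omega_\gamma\bar\rho^\gamma Q_\gamma.
\]
By \eqref{slow}, the Hessian of $(\rho^\gamma-\bar\rho^\gamma)Q_\gamma$ has norm at most $C_R\varepsilon(1+\|U-\bar U\|_\gamma)$. Its gradient thus changes by at most $C_R\varepsilon(1+\|U-\bar U\|_\gamma)^2$ between $(\bar U,0)$ and $(U,\sigma)$. The second sum is a quadratic form in $(W,\sigma)$, and by \eqref{weights} its coefficients are at most $Ce^{-R}m^{-2}e^{-|z-z'|/m}$.

We sum these bounds, using \eqref{coarse} and the moment bounds on $U-\bar U$. With $\delta=C_R\varepsilon+Ce^{-R}$, we get
\begin{equation}\label{close}
\big\|\sup_s|\partial_j(H-H')|\big\|_{L^2(\pi_H)}\le\delta m^{-1/2},\qquad E|\partial_{x_i}\partial_{x_l}(H-H')|\le\delta/m
\end{equation}
for every coordinate $j$ and all sites $i,l$. Choosing $R$ and then $\varepsilon$, we can make $\delta$ as small as we like.

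Define $\kk'$ by \eqref{kernel}, with $H'$ in place of $\Psi_\Lambda$ and under $\pi_{H'}$. Gaussian integration by parts gives $\kk'=\Cov(x)-I$. So $\kk'\le0$ by \eqref{exact}.

The functions $f_i=\sqrt m\,\partial_{x_i}H'$ are affine, and $(f_i\pm f_j)/2$ is localized at $\{i,j\}$. By \eqref{close} and Lemma \ref{Ldob}, its laws under $\pi_H$ and $\pi_{H'}$ are within $C\delta$ in $W_1$, and both have bounded third central moments. Interpolating between $L^1$ and $L^3$, we see that the two variances differ by at most $C\delta^{1/4}$. By polarization, so do the two values of $\Cov(f_i,f_j)$. Together with \eqref{close}, this gives $|\kk-\kk'|\le C\delta^{1/4}/m$, and the first part of (b) follows.

If $\theta=0$, symmetry gives $\bar x=0$, $\bar\rho=\mathbb I_\Lambda$ and $H'=H_{\bar\rho}$. Then $\kk'=0$, which completes (b). In case (c), the variable $m^{-1/2}\sum_{i=1}^mx_i$ has characteristic function $\varphi_m$ under $\pi_{H'}$. So (c) follows from Lemma \ref{Ldob}(ii).
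\end{proof}

\subsubsection*{Adding one scale}
We call a $\pm1$ sequence $Y$ \emph{Gibbsian} if it is the first coordinate of the Gibbs measure on $(\{\pm1\}^d)^{\Z}$, for some $d$, of a real-valued finite-range potential that is invariant under translations and under the global sign change. Such a sequence is stationary and symmetric. Put
\[
\chi_i(h)=\sum_j\Cov_h(Y_i,Y_j),\qquad\chi=\chi_i(0).
\]

\begin{proposition}\label{Pstep}
Let $Y$ be Gibbsian, and suppose that for some $\alpha>0$,
\begin{equation}\label{adm}
\chi\ge1/2,\qquad\alpha v_i\le\chi_i(h)\le3v_i\quad\text{for all $i$ and all $h\ge0$.}
\end{equation}
Let $\eta\in(0,1)$ and $n_0\ge1$. For every sufficiently large $m$ there are a Gibbsian sequence $Y'$ and an even function $w\ge0$ with $\sum w\le\eta$ such that, for all $h\ge0$:
\begin{enumerate}
\item[(1)] $\Cov_h(Y_i',Y_j')\le\Cov_h(Y_i,Y_j)+v_iv_jw(i-j)$ for $i\ne j$, and $\Var_hY_i'\le\Var_hY_i+\eta v_i$;
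\item[(2)] $\chi_i'(h)\ge\alpha v_i/4$ and $|\chi'-\chi|\le\eta$;
\item[(3)] the laws of $(Y_i')_{1\le i\le n_0}$ and $(Y_i)_{1\le i\le n_0}$ are within $\eta$ in total variation;
\item[(4)] $|E\cos(t(m\chi)^{-1/2}\sum_{i=1}^mY_i')-\varphi_m(t)|\le\eta$ for $|t|\le1/\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $\eta_0$ small in terms of $\eta$, and take $R,\varepsilon$ from Proposition \ref{Pgauss}. Let $\mu$ be the Gibbs measure underlying $Y$. Adjoin the chain $\sigma$ as a new coordinate, and add the energy $\Psi=\Psi_{\Z}$, evaluated at $x=Y/\sqrt\chi$. Let $\nu$ be the resulting Gibbs measure. We define $Y'$ to be $Y$ under $\nu$; it is Gibbsian. Write $\mu_h,\nu_h$ for the tilts by $e^{\ip hY}$.

In this proof $\partial_i$ means $\partial_{x_i}$, $\chi_i$ means $\chi_i(h)$, and $\ell=\lceil\log^2m\rceil$. Constants may depend on $Y,R,\varepsilon$. All estimates are uniform in $h\ge0$ and in the sites, and $o(1)$ refers to $m\to\infty$.

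\medskip\noindent\emph{Step 1: uniform bounds.}
The term $\rho^\gamma Q_\gamma$ vanishes unless $\|U\|_z\le e^{1/\varepsilon}$ for every $z$ on $\gamma$. So this term and its first three derivatives in $U$ are bounded. The terms that start in a given interval of length $m$ have bounded total weight. By \eqref{coarse}, the derivatives of $\Psi$ in $x$ of order $q=1,2,3$ are $O(m^{-q/2})$. Moving one index by $O(\ell)$ changes them by $O(\ell m^{-q/2-1})$.

Lemma \ref{L1d} applies to $\mu_h$ with blocks of fixed length, the field being absorbed in the measures $\lambda_n$. It applies to $\nu_h$ with blocks of length $CRm$, and with $B$ independent of $m$. To see this, note that the values of the untilted chain at the block endpoints have a bounded interaction. The values in between are a function of the two endpoints and of an independent uniform variable attached to the block.

Every $\pm1$ variable $Y_i$ satisfies
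\begin{equation}\label{sign}
E|Y_i-EY_i|=\Var Y_i,\qquad\Cov(Y_i,g)=\tfrac12\Var(Y_i)\big(E[g\mid Y_i=1]-E[g\mid Y_i=-1]\big).
\end{equation}
Hence, under $\mu_h$ and its conditional measures,
\begin{equation}\label{decay}
\Var Y_i\le Cv_i,\qquad|\Cov(Y_i,Y_j)|\le Cv_iv_je^{-c|i-j|}\quad(i\ne j).
\end{equation}
Now condition $\mu_h$ outside $I=[i-\ell,i+\ell]$. By Lemma \ref{L1d}, \eqref{sign} and \eqref{decay}, the mean of $Y_i$ changes by $O(v_ie^{-c\ell})$, and the conditional covariance of $Y_i$ and $\sum_{l\in I}Y_l$ is $\chi_i+O(v_ie^{-c\ell})$.

\medskip\noindent\emph{Step 2: comparison with the Gaussian model.}
Define $\kk_h(i,j)$ by \eqref{kernel}, with $\Psi$ in place of $\Psi_\Lambda$ and under $\nu_h$. Fix $K$. We claim that for $|i-j|\le Km$, the kernel $\kk_h$ satisfies (a) and (b) of Proposition \ref{Pgauss} up to $o(1/m)$. Here the case $h=0$ corresponds to $\theta=0$.

Let $f$ be one of $\sqrt m\,\partial_i\Psi$, $\sqrt m\,\partial_j\Psi$, their product, or $m\,\partial_i\partial_j\Psi$. Let $\Lambda=[i-K'm,i+K'm]$ with $K'$ large. By Lemma \ref{L1d}, $\nu_hf$ is within $Ce^{-c(K'-K)}$ of
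\[
E[fe^{-\Psi_\Lambda}]\big/E[e^{-\Psi_\Lambda}],
\]
computed under the product of $\mu_h$ and the law of the chain. The denominator is bounded below. The bounds (a) and (b) do not depend on $\Lambda$. So it suffices to prove the following for fixed $K'$, and for $g=fe^{-\Psi_\Lambda}$ or $g=e^{-\Psi_\Lambda}$: the mean $Eg$ changes by $o(1)$ when $x$ is replaced by a $N(\theta,I)$ vector, where $\theta$ is the mean of $x$ under $\mu_h$.

Given $\sigma$, the function $g$ depends on $U$ in a window of length $O(m)$. It is uniformly bounded and Lipschitz for the norm $\|U\|=(m^{-1}\sum U_t^2)^{1/2}$ of that window. In both models $U=\bar U+F$, with the same mean $\bar U$ and with
\begin{equation}\label{fluct}
EF_t^2\le C,\qquad E(F_t-F_{t'})^2\le C|t-t'|^2/m^2.
\end{equation}
Put $a_t=\sum_lT(t,l)\tanh h_l$, and note that $|a_t-a_{t'}|\le2|t-t'|/m$. Call $t$ \emph{good} if $a_t\le m^{-1/4}$, and \emph{bad} otherwise.

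\emph{Bad sites do not affect $g$.} We differentiate along the fields $uh$, $0\le u\le1$. Using \eqref{adm}, \eqref{decay} and $\int_0^1h_l\cosh^{-2}(uh_l)\,du=\tanh h_l$, we find
\begin{align*}
\sum_kT(t,k)E_hY_k&=\int_0^1\sum_lh_l\Big(T(t,l)\chi_l(uh)+\sum_k\big(T(t,k)-T(t,l)\big)\Cov_{uh}(Y_l,Y_k)\Big)du\\
&\ge\alpha a_t-C/m.
\end{align*}
This is where $h\ge0$ is essential. If $t$ is bad, it follows that $\bar U_{t'}\ge cm^{1/4}$ for $|t'-t|\le m^{3/4}/4$. Hence $\|\bar U\|_z\ge cm^{1/8}$ whenever $|z-t|\le(R+1)m$. On the ball $\|F\|\le m^{1/10}$, all these $\rho_z$ vanish, and so does every term of $\Psi$ that involves $U_t$. The ball has probability $1-o(1)$ in both models. We may therefore replace $F_t$ by $0$ at all bad sites.

\emph{At good sites the fluctuations agree.} Lemma \ref{L1d} and \eqref{decay} give
\[
|\chi_l-\chi|\le C\ell\sum_{|k-l|\le\ell}\tanh h_k+Ce^{-c\ell}.
\]
So $\sum_lT(t,l)|\chi_l-\chi|=o(1)$ for good $t$. Consequently, under $\mu_h$,
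\[
\Cov(F_t,F_{t'})=\frac m\chi\sum_lT(t,l)T(t',l)\chi_l+O(1/m)=m\sum_lT(t,l)T(t',l)+o(1).
\]
The last sum is the covariance in the Gaussian model.

Choose an $\epsilon m$-net of the good sites in the window, with $O(1/\epsilon)$ points. By \eqref{fluct}, replacing $F_t$ by its value at the nearest net point changes $Eg$ by $O(\epsilon)$. The values at the net points are normalized sums of bounded variables that are uniformly exponentially mixing. By Bernstein's block method, their joint law is within $o(1)$, in the bounded Lipschitz metric, of the Gaussian law with the same covariance. Letting $m\to\infty$ and then $\epsilon\to0$ proves the claim.

For $h=0$ there are no bad sites, and we may append $m^{-1/2}\sum_{l=1}^mx_l$ to the finite list of variables. The same argument and Proposition \ref{Pgauss}(c) then give (4), provided that $\eta_0\le\eta^2/2$.

\medskip\noindent\emph{Step 3: covariances of single spins.}
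\emph{Short distances.} Consider the old spins in an interval of length $O(\ell)$, given all other variables. Their conditional laws under $\nu_h$ and $\mu_h$ have ratio $1+O(\ell m^{-1/2})$. By Lemma \ref{L1d}, so do the unconditional laws of the spins at distance at least $\ell$ from the ends. This proves (3) and shows that $\Var_hY_i'=\Var_hY_i+o(1)v_i$. The covariance of two signs is $4(p_{++}p_{--}-p_{+-}p_{-+})$, and both products are $O(v_iv_j)$. Hence
\begin{equation}\label{near}
|\Cov_h(Y_i',Y_j')-\Cov_h(Y_i,Y_j)|\le Cv_iv_j\ell m^{-1/2},\qquad0<|i-j|\le4\ell.
\end{equation}

\emph{Intermediate distances.} Let $|i-j|>4\ell$, and let $I,J$ be the intervals of radius $\ell$ around $i,j$. Let $\mathcal F$ be generated by $\sigma$ and by the old spins outside $I\cup J$. Write $x(I)=\sum_{l\in I}x_l$. Let $\Psi_i$ and $\Psi_{ij}$ be the derivatives $\partial_i\Psi$ and $\partial_i\partial_j\Psi$ evaluated with $x$ set to $0$ on $I\cup J$. They are $\mathcal F$-measurable, and they differ from the true derivatives by $O(\ell/m)$ and $O(\ell m^{-3/2})$ respectively.

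Given $\mathcal F$, the energy $\Psi$ is a constant plus $A_I(x_I)+A_J(x_J)+A_{IJ}(x_I,x_J)$. By Taylor's formula and Step 1,
\[
A_I=\Psi_i\,x(I)+O(\ell^2/m),\qquad A_{IJ}=\Psi_{ij}\,x(I)x(J)+O(\ell^3m^{-3/2}),
\]
and similarly for $A_J$. Under $\mu_h$ the two intervals are conditionally independent. Expanding the exponential and using \eqref{sign}, we get
\begin{equation}\label{mean}
\nu_h[Y_i\mid\mathcal F]=\mu_h[Y_i]-\chi^{-1/2}\chi_i\Psi_i+O(v_i\ell^2/m).
\end{equation}
Reweighting by $e^{-A_I-A_J}$ preserves the independence. By \eqref{sign}, it changes the covariance of $Y_i$ and $x(I)$ by $O(v_i\ell^2m^{-1/2})$. Expanding $e^{-A_{IJ}}$ under this product measure gives
\[
\Cov_{\nu_h}(Y_i,Y_j\mid\mathcal F)=-\chi^{-1}\chi_i\chi_j\Psi_{ij}+O(v_iv_j\ell^4m^{-3/2}).
\]
By the law of total covariance,
\begin{equation}\label{mid}
\Cov_h(Y_i',Y_j')=\chi^{-1}\chi_i\chi_j\,\kk_h(i,j)+O(v_iv_j\ell^4m^{-3/2}),\qquad|i-j|>4\ell.
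\end{equation}

\emph{Long distances.} If $|i-j|>Km$ and $K$ is large, then $A_{IJ}=0$, and the conditional covariance vanishes. Each conditional mean then depends only on variables within $O(m)$ of its site. By \eqref{mean}, these means fluctuate by $O(v_im^{-1/2})$ and $O(v_jm^{-1/2})$. Lemma \ref{L1d} for $\nu_h$ gives
\begin{equation}\label{far}
|\Cov_h(Y_i',Y_j')|\le Cv_iv_jm^{-1}e^{-c|i-j|/m},\qquad|i-j|>Km,
\end{equation}
with $c,C$ independent of $K$.

\medskip\noindent\emph{Step 4: conclusion.}
We combine Step 2 with \eqref{decay}, \eqref{near}, \eqref{mid} and \eqref{far}. For $i\ne j$ this gives
\[
\big|\Cov_h(Y_i',Y_j')-\Cov_h(Y_i,Y_j)-\chi^{-1}\chi_i\chi_j\kk_h^*(i,j)\big|\le v_iv_jw_0(i-j).
\]
Here $\kk_h^*$ satisfies (a) and (b) exactly, and it vanishes unless $4\ell<|i-j|\le Km$. The function $w_0$ is even and independent of $h$, and $\sum w_0\le Ce^{-cK}+o(1)$.

By \eqref{adm}, $0\le\chi^{-1}\chi_i\chi_j\le18v_iv_j$. So (1) holds with
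\[
w=w_0+18\min(\bar\kk,\eta_0/m).
\]
The second summand has total mass at most $C\sqrt{\eta_0}$, with $C$ absolute. Choosing $\eta_0$, then $K$, then $m$, we obtain $\sum w\le\eta$ and $\sum w_0\le\alpha/8$.

At $h=0$ the bound (b) is two-sided, so $|\chi'-\chi|\le\eta$. Finally, $\chi_j/\chi\le6$ and $\sum\bar\kk\le1/12$. Therefore
\[
\chi_i'(h)\ge\chi_i/2-(\alpha/8+o(1))v_i\ge\alpha v_i/4.\qedhere
\]
\end{proof}

\subsubsection*{End of the proof}
\begin{proof}[Proof of Theorem \ref{T1}]
Let $Y^{(0)}$ be i.i.d.\ fair signs, and put $m_0=1$. Given $Y^{(k-1)}$, we obtain $Y^{(k)}$ and $w_k$ from Proposition \ref{Pstep}, with $\eta=w_*2^{-k}$, $n_0=m_{k-1}$ and some $m=m_k>m_{k-1}$. Condition \eqref{adm} persists. Indeed, (1) gives $\chi_i(h)\le(1+2w_*)v_i$ at every stage, while (2) gives $|\chi-1|\le w_*$ and the lower bound.

By (3), the sequences $Y^{(k)}$ converge in law to a stationary symmetric sequence $Y$. Fields have finite support, so (1) passes to the limit. With $w=\sum_kw_k$, we have for all $h\ge0$
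\[
\Cov_h(Y_i,Y_j)\le v_iv_jw(i-j)\quad(i\ne j),\qquad\Var_hY_i\le2v_i.
\]
Let $N$ be given by Lemma \ref{Lslack}, independent of $Y$. Then $Z=Y+N$ satisfies \eqref{neg}, and $\Var_hZ_i\le4v_i\le4/(1+h_i^2)$.

Let the $\xi_i$ be i.i.d.\ and independent of $(Y,N)$, each a sum of $2L$ independent uniform variables on $[-1,1]$. Then
\[
\Var_h\xi_i=2L(h_i^{-2}-\sinh^{-2}h_i)\ge cL/(1+h_i^2).
\]
The sequence $X=\xi+Y+N$ is bounded, symmetric and stationary, and it satisfies \eqref{neg}. It is mixing by Lemma \ref{Lmix}. For large $L$, Lemma \ref{Lcrit} gives (i). The covariances at nonzero lags are nonpositive, hence summable as in the proof of Lemma \ref{Lmix}. Since $V_n^2\ge n\Var\xi_0$, we obtain (ii).

By (3), the laws of the first $m_k$ coordinates of $Y$ and of $Y^{(k)}$ are within $2^{-k}$. Pass to a subsequence along which the numbers $\chi^{(k-1)}$, the laws of $\zeta_{m_k}$ and the laws of $m_k^{-1/2}\sum_{i=1}^{m_k}(\xi_i+N_i)$ all converge. By \eqref{zeta}, the limit $\zeta$ of $\zeta_{m_k}$ is bounded and nondegenerate. By (4), $S_{m_k}/V_{m_k}$ converges to a law that has a nonzero multiple of $\zeta$ as a convolution factor. By Cram\'er's theorem, every nondegenerate convolution factor of a normal law is normal. So the limit is not normal, which proves (iii).
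\end{proof}

\subsection{Proof of Theorem \ref{T2}}
\begin{proof}
Choose $\lambda\in(0,1/14)$ with $(1-14\lambda)^{-2}\le M$, and put $c_k=\lambda2^{-k}$. Let the $s^{(k)}$ be independent chains as in \eqref{chain}, with parameters $m_k=6n_k$ and covariances $\Gamma_k$. The integers $n_k$ are chosen below. Since $\|\Gamma_k\|\le2$, there is a centered stationary Gaussian sequence $G$ with covariance $\lambda^2I-\sum_kc_k^2\Gamma_k$. Take all components independent, with $\xi$ i.i.d.\ standard normal, and put
\[
X=\xi+Z,\qquad Z=G+\sum_{k\ge1}c_ks^{(k)}.
\]
The sequence $X$ is uncorrelated. By Lemma \ref{Lchain}, $\Cov_h(Z)\le\lambda^2I$ entrywise for every field $h$. So $X$ is mixing and LENQD with constant $M$, by Lemmas \ref{Lmix} and \ref{Lcrit}. The same bound gives $Ee^{tS_n/V_n}\le e^{t^2/2}$.

Put $B_{k,n}=n^{-1/2}\sum_{i=1}^ns_i^{(k)}$. For fixed $k$, this variable is asymptotically normal by the CLT for finite Markov chains. Since $\Var B_{k,n}\le2$ and $\sum c_k^2<\infty$, we get $\Delta_n\to0$.

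By Lemma \ref{Lchain}, the tilted variance of $B_{k,n}$ is largest at zero tilt. So its fourth cumulant is nonpositive. For $n=n_k$ we have $B_{k,n}^2\le1/6$ and $EB_{k,n}^2\ge e^{-1/2}/6$, and the cumulant is then at most $-1/100$. Adding cumulants gives
\[
3-E(S_n/V_n)^4\ge c\,c_k^4\qquad(n=n_k).
\]
On the other hand, the sub-Gaussian tails give
\[
|E(S_n/V_n)^4-3|\le4\int|y|^3\,|P(S_n/V_n\le y)-\Phi(y)|\,dy\le C\Delta_n^{1/2}.
\]
Thus $\Delta_{n_k}\ge c\,c_k^8$ with $c$ absolute. It remains to choose $n_k\uparrow\infty$ with $r_{n_k}\le c\,c_k^8$.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}
\begin{proof}
Integrating the first quadrant inequality against $e^{x+y}$ gives \eqref{lap} with a factor $M$. Let $M_*\le M$ be the smallest factor that works for all $a,b$. Replace $a$ and $b$ by $a+\tau^na$ and $b+\tau^nb$, and let $n\to\infty$. By mixing, each of the three expectations converges to its square. Hence $M_*^2\le M_*$, which proves \eqref{lap}. The same argument applies to $-X$.

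Expanding \eqref{lap} at small fields shows that the covariances at nonzero lags are nonpositive, and hence summable. Iterating \eqref{lap} gives $Ee^{tS_n}\le e^{nt^2/2}$ for all real $t$. Under (C2), the variables $S_n^2/V_n^2$ are therefore uniformly integrable. For a centered, strictly stationary, strongly mixing sequence with $V_n\to\infty$, this property is equivalent to the CLT (Denker (\cite{De}, 1986)). This proves the last assertion.

Let $A,B$ be the sums of $X$ over two disjoint blocks, and put
\[
H(x,y)=P(A>x,B>y)-P(A>x)P(B>y).
\]
The two quadrant inequalities give $H\le(M-1)\min\{P(|A|\ge|x|),P(|B|\ge|y|)\}$. The integral of this minimum is at most $4\|A\|_2\|B\|_2$. Also $\iint H=\Cov(A,B)$. So Hoeffding's covariance identity yields the following form of Newman's inequality, valid for every $M$:
\[
|Ee^{it(A+B)}-Ee^{itA}Ee^{itB}|\le t^2\iint|H|\le t^2\big(|\Cov(A,B)|+8(M-1)\|A\|_2\|B\|_2\big).
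\]

Split $\{1,\dots,n\}$ into $2^r$ blocks by $r$ rounds of bisection. By this inequality, the characteristic function of $S_n/V_n$ is within $t^2(4r(M-1)+o(1))$ of the product over the blocks. By the moment bounds, that product is within $C|t|^32^{-r/2}+o(1)t^2$ of $e^{-t^2/2}$. Esseen's smoothing inequality gives, for every $u>0$,
\[
\limsup_n\Delta_n\le C\big(u^2r(M-1)+u^32^{-r/2}+1/u\big).
\]
For $1<M<2$, take $u=(M-1)^{-1/4}$ and $r=\lceil2\log_2(1/(M-1))\rceil$. The case $M\ge2$ is trivial, and the case $M=1$ follows by letting $M\downarrow1$.
\end{proof}

\subsection{Proof of Corollary \ref{Cor}}
\begin{proof}
Let $m$ run through the subsequence of Theorem \ref{T1}(iii). Choose $2^k\asymp m^{1/2}$ and put $n=2^km$. Then $f_n(x)-Ef_n(x)$ is the average of $m$ consecutive errors. So the standardized estimator has the law of $S_m/V_m$.
\end{proof}

\section{Conclusion}
Newman's CLT holds at the dominating constant $M=1$ and at no larger one, even among bounded, strictly stationary, mixing sequences. For these sequences the constant drops out of the exponential moment inequality, yet the CLT can fail, by an amount that is at most a power of $M-1$. Strong mixing restores normality, while vanishing covariances do not restore any rate. Normal approximations for estimators with LENQD errors thus need an additional assumption on the dependence. We leave open whether a bounded mixing counterexample can also satisfy (C1).

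\begin{thebibliography}{99}\small
\bibitem{AGM} A. Antoniadis, G. Gr\'egoire and I. W. McKeague. Wavelet methods for curve estimation. \emph{J. Amer. Statist. Assoc.} 89 (1994).
\bibitem{BKMP} N. Berger, C. Kenyon, E. Mossel and Y. Peres. Glauber dynamics on trees and hyperbolic graphs. \emph{Probab. Theory Related Fields} 131 (2005).
\bibitem{Bir} T. Birkel. On the convergence rate in the central limit theorem for associated processes. \emph{Ann. Probab.} 16 (1988).
\bibitem{Bi} G. Birkhoff. Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.} 85 (1957).
\bibitem{BC} S. G. Bobkov and G. P. Chistyakov. On concentration functions of random variables. \emph{J. Theoret. Probab.} 28 (2015).
\bibitem{BP} R. C. Bradley and A. R. Pruss. A strictly stationary, $N$-tuplewise independent counterexample to the central limit theorem. \emph{Stochastic Process. Appl.} 119 (2009).
\bibitem{De} M. Denker. Uniform integrability and the central limit theorem for strongly mixing processes. In \emph{Dependence in Probability and Statistics}, Birkh\"auser, 1986.
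\bibitem{DSS} J. Ding, J. Song and R. Sun. A new correlation inequality for Ising models with external fields. \emph{Probab. Theory Related Fields} 186 (2023).
\bibitem{EA} M. K. El Alem, Z. Guessoum, A. Tatachak and O. Sadki. On the convergence rate in the central limit theorem for linearly extended negative quadrant dependent random variables and its applications. arXiv:2509.15353 (2025).
\bibitem{Fo} H. F\"ollmer. A covariance estimate for Gibbs measures. \emph{J. Funct. Anal.} 46 (1982).
\bibitem{Ge} H.-O. Georgii. \emph{Gibbs Measures and Phase Transitions}, 2nd ed. De Gruyter, 2011.
\bibitem{GHS} R. B. Griffiths, C. A. Hurst and S. Sherman. Concavity of magnetization of an Ising ferromagnet in a positive external field. \emph{J. Math. Phys.} 11 (1970).
\bibitem{He} N. Herrndorf. An example on the central limit theorem for associated sequences. \emph{Ann. Probab.} 12 (1984).
\bibitem{Li} Y. Li et al. On the linearly extended negative quadrant dependent random variables and its inequalities. \emph{Comm. Statist. Theory Methods} (2023). Cited after \cite{EA}.
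\bibitem{N80} C. M. Newman. Normal fluctuations and the FKG inequalities. \emph{Comm. Math. Phys.} 74 (1980).
\bibitem{N84} C. M. Newman. Asymptotic independence and limit theorems for positively and negatively dependent random variables. In \emph{Inequalities in Statistics and Probability}, IMS Lecture Notes 5, 1984.
\bibitem{RvH} P. Rebeschini and R. van Handel. Comparison theorems for Gibbs measures. \emph{J. Stat. Phys.} 157 (2014).
\bibitem{WZ} J. F. Wang and L. X. Zhang. A Berry--Esseen theorem for weakly negatively dependent random variables and its applications. \emph{Acta Math. Hungar.} 110 (2006).
\bibitem{We} L. M. N. Weakley. A strictly stationary, $M$-tuplewise independent counterexample to the central limit theorem. arXiv:1210.4598 (2012).
\end{thebibliography}

\end{document}
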